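# Distributed convex optimization on unbalanced graphs: the third largest Lipschitz constant suffices

Claude

*Autonomous unpublished manuscript*

Dear editor,

In distributed optimization, $N$ agents linked by a communication graph cooperate to solve

$$\min_{\omega\in\mathbb R^n} f(\omega)=\sum_{i=1}^N f_i(\omega), \tag{1}$$

where the convex cost $f_i$ is private to agent $i$. Proportional-integral (PI) dynamics are attractive for this task because they reach an exact solution with constant gains.

On undirected graphs, PI dynamics converge for nonsmooth costs [1]. On balanced directed graphs, the global results of [1, 2] require each $\nabla f_i$ to have a Lipschitz constant $K_i$, and the coupling gain grows with $\max_iK_i$. Li and Ding [3] carry the algorithm of [2] over to unbalanced graphs and eliminate the convexity constants from its gain condition, but $\max_iK_i$ remains. It also appears in the recent dissipativity analysis [4]. Other algorithms weaken the Lipschitz assumption by means of adaptive gains [5], vanishing steps [6], gains tuned to known convexity constants [7], or a generalized smoothness condition on every agent [8].

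Two of the five costs in the experiment of [3], namely $\omega^{4/3}$ and $\mathrm e^{0.2\omega}$, have no finite $K_i$. This suggests a question that, to our knowledge, has not been studied. How many agents, and which ones, can be exempted from the Lipschitz assumption if the algorithm is left unchanged and no convexity constant is known?

We show that any two agents can be exempted, on every strongly connected graph. Their costs may be arbitrary closed convex functions, including constraints, and the gains need only the third largest $K_i$. For $n\geqslant2$, a larger set can be exempted if and only if the Kron reduction of the weighted Laplacian to that set is symmetric. Otherwise every choice of gains fails for some strongly convex quadratic costs. For $n\geqslant4$, we also find the exact limit of the critical coupling gain as the integral gain tends to zero, for arbitrary finite or infinite $K_i$.

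**Methodology.** Let $\mathcal G$ be a weighted directed graph on $\mathcal V=\{1,\dots,N\}$, $N\geqslant3$, with Laplacian $\mathcal L$. Fix $K\in(0,\infty]^N$ and set $1/\infty=0$.

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $0\in\sum_i\partial f_i(\omega)$ for some $\omega$. If $K_i<\infty$, then $f_i$ is differentiable and $\nabla f_i$ is $K_i$-Lipschitz.

**Assumption 2.** $\mathcal G$ is strongly connected.

Let $\Xi$ be the diagonal matrix formed from a positive left null vector of $\mathcal L$, and put $L=\Xi\mathcal L$. The rows and columns of $L$ sum to zero, and its pseudoinverse satisfies $LL^\dagger=L^\dagger L=\Pi:=I_N-1_N1_N^{\rm T}/N$. We omit the factor $\otimes I_n$. With $\lambda_2$ the smallest positive eigenvalue of $L+L^{\rm T}$,

$$q(x):=x^{\rm T}Lx\geqslant\tfrac12\lambda_2\|\Pi x\|^2 .$$

Put $\tilde f(x)=\sum_if_i(x_i)$. The algorithm of [3], written with subgradients, is

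$$\dot x\in-\gamma\,\partial\tilde f(x)-\alpha Lx-v,\qquad \dot v=\alpha\beta Lx, \tag{2}$$

where $\alpha,\beta,\gamma>0$. All solutions below start with $\partial\tilde f(x(0))\neq\emptyset$ and $\sum_iv_i(0)=0$, so that $\sum_iv_i\equiv0$. The equilibria with this property are $\bar x=1_N\otimes\omega^\star$, $\bar v_i\in-\gamma\partial f_i(\omega^\star)$, $\sum_i\bar v_i=0$. They exist by Assumption 1, and each such $\omega^\star$ solves (1).

We use two facts from [9, Chapter III]. First, a differential inclusion given by a maximal monotone operator plus a Lipschitz map, such as (2), has a unique locally Lipschitz solution on $[0,\infty)$ from each point of its domain. Second, if $F$ is closed and convex, $x(t)$ is Lipschitz, and $h(t)\in\partial F(x(t))$ is square integrable, then $F(x(t))$ is absolutely continuous with derivative $h^{\rm T}\dot x$.

Let $Z=\{u\in\mathbb C^N:\sum_iu_i=0\}$ and $g(u)=u^*L^\dagger u$. For $u\in Z$ we have $\operatorname{Re}g(u)\geqslant\frac12\lambda_2\|L^\dagger u\|^2$. Define $\Lambda(K)$ as the least $\Lambda\geqslant0$ such that

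$$|g(u)|-\operatorname{Re}g(u)\leqslant2\Lambda\sum_i\frac{|u_i|^2}{K_i},\qquad\forall u\in Z, \tag{3}$$

with $\Lambda(K)=\infty$ if there is none. This function is nondecreasing and positively homogeneous in $K$.

Call $S\subseteq\mathcal V$ *reversible* if $g(u)$ is real for every $u\in Z$ supported in $S$. For nonempty $S$ and $R=\mathcal V\setminus S$, the Kron reduction of $L$ is

$$L_S=L_{SS}+BL_{RS},\qquad B=-L_{SR}L_{RR}^{-1},$$

with $L_{\mathcal V}=L$. The matrix $B$ is nonnegative, and for $|S|\geqslant2$ the matrix $L_S$ is the Laplacian of a strongly connected balanced graph [10]. The columns of $B$ sum to one because $1_N^{\rm T}L=0$.

**Lemma 1.** Under Assumption 2, the following are equivalent for nonempty $S$:

(i) $S$ is reversible;

(ii) $\Delta_{ijl}:=L^\dagger_{ij}+L^\dagger_{jl}+L^\dagger_{li}-L^\dagger_{ji}-L^\dagger_{lj}-L^\dagger_{il}=0$ for all $i,j,l\in S$;

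(iii) $L_S$ is symmetric.

In particular, every set of at most two agents is reversible, and a set is reversible if all its triples are.

*Proof.* For real $a,a'$ we have $\operatorname{Im}g(a+\mathrm ia')=a^{\rm T}(L^\dagger-L^{\dagger\rm T})a'$. This bilinear form equals $\Delta_{ijl}$ at $a=e_j-e_i$, $a'=e_l-e_i$. For fixed $i\in S$, such vectors span the zero-sum vectors supported in $S$. Hence (i) and (ii) are equivalent.

For $u\in Z$ and $y=L^\dagger u$, block elimination in $Ly=u$ gives $u_S+Bu_R=L_Sy_S$. Therefore

$$g(u)=y_S^*L_S^{\rm T}y_S+u_R^*(y_R-B^{\rm T}y_S). \tag{4}$$

When $u_R=0$, the vector $y_S$ is arbitrary up to an additive constant. A real matrix has a real quadratic form on complex vectors exactly when it is symmetric. Hence (i) and (iii) are equivalent. ∎

Condition (ii) has a probabilistic meaning. The random walk with generator $-L$ has mean hitting times $T_{ij}=N(L^\dagger_{jj}-L^\dagger_{ij})$. Thus $\Delta_{ijl}=0$ says that the tour $i\to j\to l\to i$ takes as long as its reverse, an identity known for reversible walks from [11]. On a directed cycle it fails for every triple. It holds throughout $S$ if one agent $c\notin S$ lies on all paths between distinct members of $S$, since then $T_{ij}=T_{ic}+T_{cj}$.

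Define

$$K_*=\max\big\{\min(K_i,K_j,K_l):\ \Delta_{ijl}\neq0\big\},$$

with $\max\emptyset=0$. Then $K_*$ is at most the third largest $K_i$, with equality on a directed cycle.

**Lemma 2.** Under Assumption 2, there is $c_L>0$, depending only on $L$, such that

$$c_LK_*\leqslant\Lambda(K)\leqslant\frac{N}{2\lambda_2}K_* .$$

*Proof.* For each irreversible triple, fix a unit vector $u\in Z$ supported there with $g(u)$ nonreal. Inserting these finitely many vectors in (3) gives the lower bound.

For the upper bound, assume $K_*<\infty$. Let $S=\{i:K_i>K_*\}$, or any singleton if this set is empty. By Lemma 1, $S$ is reversible, so the first term in (4) is real. Each entry of $B^{\rm T}y_S$ is a convex combination of entries of $y_S$. Hence

$$|\operatorname{Im}g|\leqslant\|u_R\|\big(\|y_R\|+\sqrt{N-1}\,\|y_S\|\big)\leqslant\sqrt N\,\|u_R\|\,\|y\|.$$

For $u\neq0$ it follows that

$$|g|-\operatorname{Re}g\leqslant\frac{(\operatorname{Im}g)^2}{2\operatorname{Re}g}\leqslant\frac N{\lambda_2}\|u_R\|^2\leqslant\frac{NK_*}{\lambda_2}\sum_i\frac{|u_i|^2}{K_i}.\qquad∎$$

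From now on, $\sigma=1/\sin(\pi/N)$.

**Theorem 1.** Under Assumptions 1 and 2, suppose that for some $\theta\in(0,1)$,

$$(1-\theta)\alpha>\Lambda\Big(\gamma K+\frac{\sigma^2\beta}{\theta}1_N\Big). \tag{5}$$

This holds in particular if

$$\alpha\lambda_2>N(\gamma K_*+2\sigma^2\beta). \tag{6}$$

Then, for every $n\geqslant1$, each solution of (2) has the following properties.

(a) It converges to an equilibrium, so all $x_i$ converge to one solution of (1).

(b) The average $\hat x(t)=t^{-1}\int_0^tx$ satisfies $\|L\hat x\|+|\tilde f(\hat x)-\min f|=O(1/t)$.

(c) If at most one $K_i$ is infinite and $f$ is $m$-strongly convex, the convergence is exponential, with an exponent depending only on $L$, $K$, $m$ and the gains.

*Proof.* By Lemma 2, (6) implies (5) with $\theta=1/2$.

We first record a standard sector bound. The balanced Laplacian $L$ is a positive combination of Laplacians of directed cycles. These are normal, with eigenvalues $1-\mathrm e^{2\pi\mathrm ij/\ell}$, $\ell\leqslant N$. Thus $|\operatorname{Im}y^*Ly|\leqslant\cot(\pi/N)\operatorname{Re}y^*Ly$. Consequently $L=M(I+J)M$, where $M=((L+L^{\rm T})/2)^{1/2}$ and $J$ is skew-symmetric with $\|J\|\leqslant\cot(\pi/N)$. This gives

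$$|y^{\rm T}(L-L^{\rm T})x|\leqslant2\cot\tfrac\pi N\sqrt{q(y)q(x)},\qquad|y^{\rm T}Lx|\leqslant\sigma\sqrt{q(y)q(x)}. \tag{7}$$

Move an arbitrary equilibrium to the origin, keeping the names $x,v$. Put $F=\sum_iF_i$, where

$$F_i(x_i)=\gamma f_i(\omega^\star+x_i)-\gamma f_i(\omega^\star)+\bar v_i^{\rm T}x_i .$$

Then $\dot x=-h-\alpha Lx-v$ with $h\in\partial F(x)$. Convexity and the cocoercivity of Lipschitz gradients yield

$$0\leqslant F_i(x_i)\leqslant x_i^{\rm T}h_i,\qquad\frac{\|h_i\|^2}{\gamma K_i}\leqslant x_i^{\rm T}h_i. \tag{8}$$

Call a time *regular* if $\dot x$ exists and (2) holds at that time. Almost every time is regular. Let $t_0<t_1$ be regular. Below, $C$ denotes constants depending only on $L$, $K$, $\theta$ and the gains.

*Step 1: a velocity estimate that needs no smoothness.* Consider

$$W=F(x)+x^{\rm T}v+\alpha q(x)+\frac1{2\beta}\|\dot x\|^2 .$$

This combines a Popov term with a velocity term; a related storage function appears in [7]. For the difference quotients $x_\tau,v_\tau$ with increment $\tau$, monotonicity of $\partial F$ gives

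$$\frac12\frac{\mathrm d}{\mathrm dt}\|x_\tau\|^2\leqslant-\alpha q(x_\tau)-x_\tau^{\rm T}v_\tau .$$

Integrate and let $\tau\to0$. By dominated convergence,

$$\Big[\tfrac12\|\dot x\|^2\Big]_{t_0}^{t_1}\leqslant-\alpha\int_{t_0}^{t_1}\big(q(\dot x)+\beta\dot x^{\rm T}Lx\big).$$

The other three terms of $W$ have derivative $-\|\dot x\|^2+\alpha\dot x^{\rm T}L^{\rm T}x+\alpha\beta q(x)$. By (7),

$$-\dot x^{\rm T}(L-L^{\rm T})x\leqslant q(\dot x)/\beta+\beta\cot^2(\pi/N)\,q(x).$$

Combining these relations, we obtain

$$[W]_{t_0}^{t_1}\leqslant\int_{t_0}^{t_1}\big(-\|\dot x\|^2+\alpha\beta\sigma^2q(x)\big). \tag{9}$$

*Step 2: an estimate for the integral state.* We use a frequency-domain argument in the style of [12]. Put $b=\sigma^2\beta/\theta$ and $k_i=\gamma K_i+b$. By (5), there is $\nu\in(0,1-\theta)$ with $c:=\Lambda(k)/(\nu\alpha)<1$. Let

$$u=v+\alpha Lx=-\dot x-h,\qquad Q=x^{\rm T}v+\nu\alpha q(x)+c\sum_i\frac{\|u_i\|^2}{k_i}.$$

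Then $\sum_iu_i=0$, $\dot v=\beta(u-v)$ and $\alpha\Pi x=L^\dagger(u-v)$. So $Q$ depends only on $(u,v)$:

$$\alpha Q=v^{\rm T}L^\dagger(u-v)+\nu(u-v)^{\rm T}L^\dagger(u-v)+\alpha c\sum_i\frac{\|u_i\|^2}{k_i}.$$

Extend $(u,v)$ from $[t_0,t_1]$ to $\mathbb R$, keeping $v$ continuous and $\dot v=\beta(u-v)$, by setting $u=2v$ before $t_0$ and $u=0$ after $t_1$. Both functions are square integrable. Their Fourier transforms at frequency $\eta$ satisfy $\hat u-\hat v=z\hat u$, where $z=\mathrm i\eta/(\beta+\mathrm i\eta)$. Note that $|z-\frac12|=\frac12$, that is, $|z|^2=\operatorname{Re}z$.

Apply Parseval's identity to $\int\alpha Q$. Each of the $n$ coordinates contributes the integrand

$$\nu\operatorname{Re}z\operatorname{Re}g-\operatorname{Im}z\operatorname{Im}g+\frac{\Lambda(k)}\nu\sum_i\frac{|\hat u_i|^2}{k_i},\qquad g=g(\hat u).$$

The minimum of the first two terms over the circle is

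$$\frac12\Big(\nu\operatorname{Re}g-\sqrt{\nu^2(\operatorname{Re}g)^2+(\operatorname{Im}g)^2}\Big)\geqslant-\frac{|g|-\operatorname{Re}g}{2\nu},$$

where the inequality follows by rationalizing and using $\nu\leqslant1$. By (3), $\int_{\mathbb R}Q\geqslant0$. After $t_1$ we have $\dot v=-\beta v$ and $\alpha Q=-(1-\nu)v^{\rm T}L^\dagger v$. Evaluating the two tails and using $1-\nu>\theta$ gives

$$\int_{t_0}^{t_1}Q\geqslant\frac\theta{2\alpha\beta}v(t_1)^{\rm T}L^\dagger v(t_1)-C\|v(t_0)\|^2. \tag{10}$$

*Step 3: the energy inequality.* By the Cauchy–Schwarz inequality and (8),

$$\sum_i\frac{\|u_i\|^2}{k_i}\leqslant x^{\rm T}h+\frac{\|\dot x\|^2}b. \tag{11}$$

Agents with $K_i=\infty$ contribute nothing to the left side. Let $V=\frac12\|x\|^2+W/b$. The derivative of $\frac12\|x\|^2$ is $-x^{\rm T}h-\alpha q(x)-x^{\rm T}v$, so (9) and (11) give

$$[V]_{t_0}^{t_1}+\int_{t_0}^{t_1}Q\leqslant-\int_{t_0}^{t_1}\Big((1-c)\big(x^{\rm T}h+\|\dot x\|^2/b\big)+(1-\theta-\nu)\alpha q(x)\Big).$$

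Since $v=LL^\dagger v$ and $q(L^\dagger v)=v^{\rm T}L^\dagger v$, (7) implies $|x^{\rm T}v|\leqslant\alpha q(x)+\sigma^2v^{\rm T}L^\dagger v/(4\alpha)$. Hence

$$V\geqslant\frac12\|x\|^2+\frac{\|\dot x\|^2}{2\beta b}-\frac\theta{4\alpha\beta}v^{\rm T}L^\dagger v .$$

The negative term is only half of the positive term in (10). Put $E=\|x\|^2+\|v\|^2+\|\dot x\|^2$. From (8) and $h=-\dot x-\alpha Lx-v$ we also have $V\leqslant CE$. Therefore

$$E(t_1)+\int_{t_0}^{t_1}\big(x^{\rm T}h+q(x)+\|\dot x\|^2\big)\leqslant CE(t_0). \tag{12}$$

*Step 4: conclusions.* By (12), there are regular times $t_j\to\infty$ along which $q(x)\to0$, $\dot x\to0$ and $(x,v)$ converges. The limit is an equilibrium, because $\partial F$ has a closed graph. Now apply (12) with this equilibrium as the origin and $t_0=t_j$. Since $E(t_j)\to0$, the whole trajectory converges. This proves (a).

For (b), we have $L\hat x=(v(t)-v(0))/(\alpha\beta t)$. Jensen's inequality, (8) and (12) give $0\leqslant F(\hat x)=O(1/t)$. The cost error multiplied by $\gamma$ equals $F(\hat x)-\bar v^{\rm T}L^\dagger L\hat x$, which is $O(1/t)$.

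For (c), say $K_i<\infty$ for $i\neq1$, and let $C$ also depend on $m$. For $i\neq1$, the descent inequality and (8) give

$$F_i(x_1)\leqslant\tfrac32x_i^{\rm T}h_i+\gamma K_i\|x_1-x_i\|^2 .$$

Since $\sum_iF_i(x_1)\geqslant\gamma m\|x_1\|^2/2$, we get $\|x\|^2\leqslant C(x^{\rm T}h+q(x))$. Moreover, $\frac{\mathrm d}{\mathrm dt}\|v_i\|^2\leqslant\beta(\|u_i\|^2-\|v_i\|^2)$ and $v_1=-\sum_{i\neq1}v_i$. Together with (11) and (12), these facts give $\int_{t_0}^\infty E\leqslant CE(t_0)$. Averaging (12) over its initial time then yields $(t_1-t_0)E(t_1)\leqslant CE(t_0)$. Thus $E$ is at least halved between regular times that are $2C$ or more apart. ∎

Part (c) cannot be extended to two nonsmooth agents. Take $n=1$, $y=L^\dagger(e_1-e_2)$ and a small $m>0$. Let $f_i(\omega)=\frac m2(\omega-\varepsilon y_i)^2$, with $|\omega-\varepsilon y_i|$ added for $i=1,2$. Then $x\equiv\varepsilon y$, $v=\alpha\beta\varepsilon t(e_1-e_2)$ solves (2) as long as $\alpha\varepsilon(1+\beta t)\leqslant\gamma$. The initial distance to equilibrium stays bounded as $\varepsilon\to0$. Hence no bound on the disagreement that is uniform over the costs can decay faster than $1/t$. A related obstruction to linear rates in discrete time is given in [13].

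We next show that the dependence on $K_*$ and $\Lambda(K)$ is necessary. Say that the gains *fail* if, for some strongly convex quadratic costs satisfying Assumption 1, system (2) has a solution with unbounded $x(t)$.

**Theorem 2.** Under Assumption 2, the following statements hold.

(a) If $n\geqslant4$ and $\alpha<\gamma\Lambda(K)$, the gains fail for all sufficiently small $\beta$.

(b) There is $C_L>0$, depending only on $L$, such that for $n\geqslant2$ the gains fail whenever $\gamma K_*\geqslant C_L\max(\alpha,\sqrt{\alpha\beta})$. In particular, all gains fail if $K_*=\infty$.

*Proof.* We use costs that are stiff in nearly parallel directions. Choose $a\in\mathbb C^N$, numbers $\kappa_i\geqslant0$ that are not all zero, and $\delta>0$. Put $\varepsilon=\delta\sqrt{\beta/\alpha}$ and

$$H_i=\frac{\alpha\kappa_i}\delta\phi_i\phi_i^*,\qquad\phi_i=(\varepsilon\bar a_i,1)^{\rm T},\qquad f_i(\omega)=\frac{\omega^*H_i\omega}{2\gamma}.$$

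These are convex quadratics on $\mathbb C^2\cong\mathbb R^4$, or on $\mathbb R^2$ if $a$ is real. Suppose that

$$\big(s^2+s\operatorname{diag}(H_i)+\alpha(s+\beta)L\big)x^0=0 \tag{13}$$

with $\operatorname{Re}s>0$ and $x^0\neq0$. Then $x=\mathrm e^{st}x^0$, $v=\alpha\beta Lx/s$ is an unbounded solution with $\sum_iv_i=0$. In the real case, take its real or imaginary part. A root with $\operatorname{Re}s>0$ survives the addition of a small positive multiple of the identity to each $H_i$, and extra coordinates can be given decoupled costs. It therefore suffices to solve (13) with $\|H_i\|<\gamma K_i$.

Substitute $s=\beta\delta\zeta$ and $x^0_i=(p_i,\varepsilon r_i)$, where $p=p_01_N+\varepsilon^2p'$ and $p'\in Z$. With $w_i=\kappa_i(a_ip_i+r_i)$, equation (13) becomes

$$\zeta^2p_i+\zeta\bar a_iw_i+(1+\delta\zeta)(Lp')_i=0,\qquad\varepsilon^2\zeta^2r+\zeta w+(1+\delta\zeta)Lr=0 .$$

This is a square linear system in $(p_0,p',r)$. Its determinant $D(\zeta,\varepsilon,\delta)$ is a polynomial, in which we regard $\varepsilon$ and $\delta$ as independent variables. For $\varepsilon=0$, $\delta\geqslant0$ and $\operatorname{Re}\zeta>0$, it vanishes exactly when some $(p_0,r)\neq0$ solves

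$$N\zeta p_0+a^*w=0,\qquad\zeta w+(1+\delta\zeta)Lr=0,\qquad w_i=\kappa_i(a_ip_0+r_i). \tag{14}$$

These equations imply

$$N\zeta^2|p_0|^2+\zeta\sum_i\kappa_i|a_ip_0+r_i|^2+(1+\delta\zeta)r^*Lr=0 .$$

For real $\zeta>0$, taking real parts forces $(p_0,r)=0$. Thus $D(\cdot,0,\delta)\not\equiv0$. By Hurwitz's theorem, a zero in the open right half-plane persists under small changes of $(\varepsilon,\delta)$. It remains to solve (14).

(a) Take $\delta=1$. By (3), there are $u\in Z$ and finite $\kappa_i\in(0,\gamma K_i/\alpha)$ such that $g=g(u)$ satisfies

$$|g|-\operatorname{Re}g>2d,\qquad d:=\sum_i|u_i|^2/\kappa_i .$$

Conjugating $u$ if necessary, assume $\varphi:=\arg g\in(0,\pi/2)$. Put $z=\zeta/(1+\zeta)$ and $P(\zeta)=d+zg$. For nonzero $\zeta$ in the closed first quadrant, $\arg z\in[0,\pi/2)$, so $\arg P\in(0,\pi)$.

On the positive imaginary axis, $z=\mathrm e^{\mathrm i\psi}\cos\psi$ with $\psi$ ranging over $(0,\pi/2)$. At the point $\zeta=\mathrm i\eta$ where $\psi=(\pi-\varphi)/2$,

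$$\operatorname{Re}P=d-\tfrac12(|g|-\operatorname{Re}g)<0 .$$

Hence $\arg\zeta+\arg P$ exceeds $\pi$ at $\mathrm i\eta$ and is less than $\pi$ at $\eta$. At some interior point $\zeta$ of the quarter circle between them, $\zeta P(\zeta)$ is negative real. Rescale $u$ so that $\zeta P=-N|\zeta|^2$, and set

$$p_0=1,\qquad r=-zL^\dagger u,\qquad a_i=u_i/\kappa_i-r_i .$$

Then $w=u$ and $a^*w=\bar P=-N\zeta$, so (14) holds. For small $\beta$, the number $\varepsilon$ is small, the zero persists, and $\|H_i\|=\alpha\kappa_i(1+\varepsilon^2|a_i|^2)<\gamma K_i$.

(b) Let $S$ be an irreversible triple attaining $K_*$. Put $\kappa_i=a_i=0$ outside $S$, and identify $a$ with its restriction to $S$. By Lemma 1, some row $j$ of $L_S$ differs from column $j$. These two vectors share a positive diagonal entry, so they are linearly independent. Choose a real $a$ with $(L_Sa)_j=1$ and $(L_S^{\rm T}a)_j=-1$. It is nonconstant, so $A_0:=a^{\rm T}L_Sa>0$. Choose a positive diagonal matrix $\Theta$ whose $j$-th entry is so large that

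$$A_1:=a^{\rm T}L_S\Theta L_Sa=\sum_{i\in S}\Theta_{ii}(L_S^{\rm T}a)_i(L_Sa)_i<0 .$$

Let $\kappa_i=1/(\mu\Theta_{ii})$ on $S$, with $\mu>0$. For $\delta=0$ and $p_0=1$, eliminating $r$ from (14) gives

$$0=N\zeta^2+a^{\rm T}L_S\big(I+\mu\zeta^{-1}\Theta L_S\big)^{-1}a=N\zeta^2+A_0-\mu A_1/\zeta+O(\mu^2).$$

By the implicit function theorem, there is a root

$$\zeta=\mathrm i\sqrt{A_0/N}-\mu A_1/(2A_0)+O(\mu^2).$$

Fix $\mu$ so small that $\operatorname{Re}\zeta>0$. This zero persists for $0\leqslant\varepsilon,\delta\leqslant\delta_0$, where $\delta_0>0$ depends only on $L$ and $S$.

Now take $\delta=\delta_0\min(1,\sqrt{\alpha/\beta})$. Then $\varepsilon\leqslant\delta_0$, the matrices $H_i$ vanish outside $S$, and $\|H_i\|<C_L\max(\alpha,\sqrt{\alpha\beta})$ on $S$. One constant $C_L$ serves all of the finitely many triples. ∎

For given $L,K,n,\beta,\gamma$, let the critical gain $\alpha_{\rm c}$ be the infimum of all $\alpha_0\geqslant0$ such that the conclusion of Theorem 1(a) holds for every $\alpha>\alpha_0$ and all costs satisfying Assumption 1.

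**Corollary 1.** Under Assumption 2, let $n\geqslant2$.

(a) $\alpha_{\rm c}<\infty$ if and only if $\{i:K_i=\infty\}$ is reversible.

(b) If $\beta\leqslant\gamma K_*<\infty$, then $\alpha_{\rm c}/(\gamma K_*)$ lies between two positive constants depending only on $L$.

(c) If $n\geqslant4$, then $\lim_{\beta\to0}\alpha_{\rm c}=\gamma\Lambda(K)$.

*Proof.* By Lemma 1, the set in (a) is reversible exactly when $K_*<\infty$. Parts (a) and (b) then follow from (6) and Theorem 2(b). Theorem 2(a) gives the lower bound in (c). For the upper bound, monotonicity and homogeneity show that the right side of (5) is at most

$$\Big(\gamma+\frac{\sigma^2\beta}{\theta\min_iK_i}\Big)\Lambda(K).$$

Take $\theta=\sqrt\beta$ and let $\beta\to0$. ∎

**Example validation.** Both examples are analytical. First consider the unbalanced graph with

$$\mathcal L=\begin{bmatrix}1&-1&0\\0&1&-1\\-1&-1&2\end{bmatrix},\qquad\Xi=\tfrac14\operatorname{diag}(1,2,1),\qquad\lambda_2=\tfrac34 .$$

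On $Z$ we have $g(u)=4|u_1|^2+2\bar u_3u_1+2|u_3|^2$, which is real if $u_3=0$. For $u_3=1$,

$$|g|-\operatorname{Re}g\leqslant\frac{(\operatorname{Im}g)^2}{2\operatorname{Re}g}\leqslant\frac12,$$

and the left side tends to $1/2$ as $u_1\to\mathrm i\infty$. Hence $\Lambda(\infty,\infty,K_3)=K_3/4$. Optimizing $\theta$ in (5) gives the sufficient condition

$$4\alpha>\Big(\sqrt{\gamma K_3+4\beta/3}+\sqrt{4\beta/3}\Big)^2,$$

with no smoothness required of $f_1$ or $f_2$. For $n\geqslant4$, its limiting form $\alpha>\gamma K_3/4$ is sharp as $\beta\to0$. On this graph, the conditions of [3] require $\alpha>\frac{34}3\gamma\max_iK_i$. If the third agent is also exempted, no gains work for $n\geqslant2$.

Next consider the scalar costs used in [3]:

$$\omega^{4/3},\quad\mathrm e^{0.2\omega},\quad(\omega+2)^2,\quad0.1\omega^2+\frac{\omega^2}{\sqrt{\omega^2+1}},\quad\omega^2+\ln(\omega^2+1).$$

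They satisfy Assumption 1 with $K=(\infty,\infty,2,2.2,4)$, so $K_*\leqslant4$. By (6), algorithm (2) converges globally on any strongly connected five-agent graph once $\alpha\lambda_2>20\gamma+29\beta$. The theorem of [3] does not apply to these costs at any gain. Our bound is conservative, and we do not claim that it covers the particular gains used in that experiment.

**Conclusion.** The continuous-time PI algorithm (2) tolerates two agents with arbitrary closed convex costs on every strongly connected graph. In dimension at least two, it tolerates a set of such agents exactly when that set has a symmetric Kron reduction. In dimension at least four, the critical coupling gain tends to $\gamma\Lambda(K)$ as $\beta\to0$. The necessity statements do not cover scalar problems, and time discretization is not analyzed here.
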